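# An index theorem for the innovation of Dynamic Generalized Factor Analysis models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper relates the dynamic factors of an infinite stationary panel to the static factors of its one-step prediction error. The panel is assumed purely nondeterministic, with spectral density bounded away from zero, but need not have a finite-dimensional state. Suppose that the innovation has a finite number $\nu$ of factors. Then, at almost every frequency, the number $q$ of dynamic factors is finite exactly when the autoregressive symbol $A$ is a Fredholm operator, and $q=\nu-\operatorname{ind}A$. In a dynamic factor model, $\nu=q$ if the pure filter recovers $q$ independent common signals. If it recovers only $r<q$ of them, every value $\nu\ge r$ occurs. A network of bounded degree driven by uncorrelated shocks can have exactly one strong factor and identity innovation covariance. With bounded variances, this cannot happen on a network of subexponential growth.

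*Keywords:* Generalized Factor Analysis, innovation models, Kalman predictor, Fredholm index, dynamic networks.

## 1 Introduction

Factor models with infinitely many observed variables were put on a rigorous basis by Chamberlain & Rothschild (1983), who identified the number of factors with the number of unbounded eigenvalues of the covariance. Forni et al. (2000) and Forni & Lippi (2001) carried this over to stationary processes, using the spectral density. The resulting *Dynamic Generalized Factor Analysis* (DGFA) models entered system theory through Anderson & Deistler (2008) and Bottegal & Picci (2015).

In System Identification, however, what one fits to the data is usually a predictor. Subspace, prediction-error and autoregressive methods all return an innovation model, and one needs to know where the factors are to be found in it.

Partial answers are available. When finitely many static factors follow an autoregression, the dynamic factors can be counted from residuals, see Bai & Ng (2007) and Amengual & Watson (2007). For generic rational loadings, Forni et al. (2015) construct a blockwise autoregression whose residual has $q$ static factors, although that residual is not the innovation. Gersing (2024) gives minimum-phase conditions under which the common shocks are causal functions of the data. In the other direction, Chudik & Pesaran (2011) show that a large autoregression which is contractive in operator norm creates no factors, while Acemoglu et al. (2012) show that a network can turn individual shocks into aggregate fluctuations.

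The closest work is Picci et al. (2022). For state-space models with finite-dimensional state and white output noise, they prove that the pure filter is consistent while the innovation of the Kalman predictor is never idiosyncratic. They conclude that DGFA models cannot be prediction-error innovation models, and they leave infinite-dimensional models aside. Here we treat the general case, in which the answer is different.

### 1.1 Contributions of the paper

We consider purely nondeterministic panels whose spectral density is bounded below. Let $q$ be the number of dynamic factors and $\nu$ the number of static factors of the innovation.

1. If $\nu<\infty$, we decide from the innovation model whether $q$ is finite, and we prove that $q=\nu-\operatorname{ind}A$ (Theorem 1). A factor can therefore arise from a common shock or from a nonzero index.
2. Let $r$ be the number of factors of a DGFA process that the pure filter recovers without error. We find all possible triples $(q,r,\nu)$ (Theorems 2 and 3). In particular $r=q$ forces $\nu=q$, with no rationality or minimum-phase condition.
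3. For strong factors with causal, uniformly square-summable loadings, the innovation of the first $N$ outputs may have more than $q$ diverging eigenvalues. Their number is nevertheless bounded, and their product is of exact order $N^q$ (Theorem 4).
4. We construct sparse networks with strong factors and identity innovation covariance. With bounded variances, we show that exponential growth of the network is necessary for this, and that any exponential rate is enough (Theorem 5).

Several ideas are borrowed. An index is known to count the small singular values of truncated Toeplitz matrices (Böttcher & Silbermann, 1999) and to govern directional amplification in physics (Wanjura et al., 2020). The determinant identity in Theorem 2 is the one behind the feedback measures of Geweke (1982), and that theorem has an operator-theoretic relative in Takahashi (1987). The growth estimate in Theorem 5 is of the type introduced by Shnol' (1957).

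*Notations:* Hilbert spaces are complex. The symbol $z$ denotes both the unit delay and a complex variable. Integrals are over the unit circle $\mathbb T$ with normalized measure, and $H^2$ is the Hardy space. The $j$-th largest eigenvalue is $\lambda_j$, and $\delta_i$ is the $i$-th unit vector of $\ell^2$. A bounded operator is *Fredholm* if its kernel has finite dimension and its range has finite codimension. Its *index* is the first number minus the second. The index of an infinite matrix refers to its action on columns. All results concern population quantities.

## 2 Review of Generalized Factor Analysis models

For an infinite covariance matrix $\Sigma$ with leading $N\times N$ blocks $[\Sigma]_N$, let $\#\Sigma$ be the number of indices $j$ such that $\sup_N\lambda_j([\Sigma]_N)=\infty$. This is the number of static factors. A sequence is *idiosyncratic* if $\#\Sigma=0$.

Let $y(t)=[y_i(t)]_{i\ge1}$ be a real, zero-mean, stationary process with spectral density $\Phi$. We write $y_N$ for its first $N$ components, $\Phi_N$ for their spectral density, and $q(z):=\#\Phi(z)$.

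**Definition 1.** The process $y$ is a *DGFA process with $q$ factors* if
$$y_i(t)=\chi_i(t)+\xi_i(t),\qquad \chi_i(t)=b_i(z)u(t),$$
where:

- $u$ is a $q$-dimensional orthonormal white noise;
- the loadings $b_i$ are rows with entries in $L^2$, and the matrix $B_N$ of the first $N$ of them satisfies $\lambda_q(B_N^*B_N)\to\infty$ a.e.;
- $\xi$ is orthogonal to $u$ at all leads and lags, and its spectral density is at most $\sigma^2I$ for some constant $\sigma$.

By Forni & Lippi (2001), this holds if and only if $q(z)=q$ a.e. and $\lambda_{q+1}(\Phi_N)$ is essentially bounded, uniformly in $N$.

Let $H$ be the closed span of all the $y_i(s)$, and $H_t$ the closed span of those with $s\le t$. The *innovation* $e(t)$ is the error in predicting $y(t)$ from $H_{t-1}$. We denote its covariance by $\Lambda$ and set
$$\nu:=\#\Lambda .$$
Each component of $e(t)$ is the mean-square limit of the corresponding component of the innovation $e_N(t)$ of $y_N$. The covariance $\Lambda_N$ of $e_N(t)$ satisfies $\Lambda_N\ge[\Lambda]_N$.

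We assume that:

* **(A1)** $y$ is purely nondeterministic: $\bigcap_tH_t=\{0\}$.
* **(A2)** $y$ is coercive: there is $c>0$ such that $\Phi_N\ge cI$ a.e., for all $N$.

Assumption (A2) holds as soon as the outputs carry an arbitrarily small white measurement error.

For a DGFA process, let $H(u)$ be the closed span of $u$ at all times, and set $G_t:=H(u)\cap H_t$. These are the common variables that the pure filter recovers without error as $N\to\infty$. By (A1) and the Wold decomposition, $G_t$ is spanned by the present and past of an orthonormal white noise $\omega$. We call its dimension $r$. Then $r\le q$, with equality if and only if the shifts of $G_0$ span $H(u)$.

Two facts about finite-dimensional stationary processes will be used.

* **(P1)** If the spectral density is $\Psi$ and $\log\det\Psi$ is integrable, the innovation covariance has determinant $\exp\int\log\det\Psi$ (Wiener & Masani, 1957).
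* **(P2)** The error covariance in estimating some of the variables from others is nondecreasing in $\Psi$. Indeed, each error variance is an infimum of integrals $\int f\Psi f^*$ over a fixed set of filters $f$.

## 3 The Static case: the number of factors as an index

**Lemma 1.** *Let $x_1,x_2,\dots$ span a dense subspace of a Hilbert space $E$ and have Gram matrix $\Sigma$. Let $\Pi:E\to\ell^2$ be bounded, with $\Pi x_i=\delta_i$. Then $\#\Sigma\ge\dim\ker\Pi$, and $\#\Sigma<\infty$ if and only if $\Pi$ is Fredholm. In that case $\Pi$ is onto and*
$$n:=\#\Sigma=\dim\ker\Pi=\operatorname{ind}\Pi,\qquad \sup_N\lambda_{n+1}([\Sigma]_N)=\gamma^{-2},$$
*where $\gamma=\inf\{\|\Pi x\|:\|x\|=1,\ x\perp\ker\Pi\}$.*

**Proof.** A finite sum $x=\sum a_ix_i$ has $\Pi x=a$. By the Courant–Fischer theorem,
$$\frac1{\sup_N\lambda_j([\Sigma]_N)}=\inf_U\|\Pi|_U\|^2,$$
where $U$ runs over the $j$-dimensional subspaces of the algebraic span of the $x_i$. By density, $U$ may run over all $j$-dimensional subspaces of $E$. The right side is then the $j$-th min-max value of $\Pi^*\Pi$, counted from below.

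Hence $\#\Sigma$ is the limit, as $\varepsilon\downarrow0$, of the rank of the spectral projection of $\Pi^*\Pi$ on $[0,\varepsilon]$. This limit is at least $\dim\ker\Pi$. It is finite exactly when the kernel is finite-dimensional and the range is closed. It then equals $\dim\ker\Pi$, and the next min-max value is $\gamma^2$. Finally, the range contains every $\delta_i$, so it is all of $\ell^2$ whenever it is closed. ∎

## 4 The Dynamic case: the Kalman predictor

Let $E:=H_0\ominus H_{-1}$. By (A1), the Wold decomposition identifies $H$ with $L^2(E)$ and $H_0$ with $H^2(E)$. The delay becomes multiplication by $z$, and the projection of $H_0$ onto $E$ becomes evaluation at $z=0$.

Let $W_i\in H^2(E)$ correspond to $y_i(0)$. The vectors $W_i(0)=e_i(0)$ span $E$ and have Gram matrix $\Lambda$. For a.e. $z\in\mathbb T$, the vectors $W_i(z)$ have Gram matrix $\Phi(z)$. They also span $E$, because the shifts of the $W_i$ span $L^2(E)$ (Helson, 1964).

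Associate to each finite linear combination of the outputs its row of weights:
$$\pi:\ \sum_{i,k}a_{ik}\,y_i(-k)\ \longmapsto\ a(z)=\Big[\sum_ka_{ik}z^k\Big]_{i\ge1}.$$
By (A2), the variance of the combination is at least $c\|a\|^2$. So $\pi$ is well defined and extends to a bounded operator $L^2(E)\to L^2(\ell^2)$. It commutes with $z$ and maps $H^2(E)$ into $H^2(\ell^2)$. It is therefore multiplication by a bounded analytic operator function $\Pi(z):E\to\ell^2$ (Sz.-Nagy & Foias, 1970, Ch. V), and
$$\Pi(z)W_i(z)=\delta_i\qquad\text{for }|z|<1\text{ and for a.e. }z\in\mathbb T.\tag{1}$$
Thus Lemma 1 applies to $\Lambda$ at the centre of the disc and to $\Phi(z)$ on its boundary.

Suppose that $\nu<\infty$. Then $K:=\ker\Pi(0)$ has dimension $\nu$. Choose an orthonormal basis $v(0)$ of $K$ and project the innovation on $K$ and $K^\perp$:
$$e(t)=Rv(t)+\eta(t).\tag{2}$$
The restriction of $\Pi(0)$ to $K^\perp$ is an isomorphism onto $\ell^2$ which sends $\eta_i(0)$ to $\delta_i$. Hence $\eta$ is idiosyncratic, and (2) is the static factor model of the innovation. Moreover,
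$$Rx\notin\ell^2\quad\text{for every }x\ne0,\tag{3}$$
since otherwise $\Lambda$ would have fewer than $\nu$ unbounded eigenvalues.

**Definition 2.** The *autoregressive symbol* $A(z)$ is the infinite matrix whose $i$-th row is $\pi(\eta_i(0))$.

The symbol comes from the Kalman predictors of the truncated processes. The coefficients of the autoregression of $y_N$ are the rows $\pi(e_{N,i}(0))$. As $N\to\infty$, they converge in $L^2(\ell^2)$ to the rows of
$$A_\infty(z):=\pi(e(0))=A(z)+RV(z),\qquad V:=\pi(v(0)).\tag{4}$$
So $A$ is the limit autoregression with a term of rank at most $\nu$ removed.

**Theorem 1.** *Let $y$ satisfy (A1) and (A2), and let $\nu<\infty$. Then $A$ is a bounded analytic function whose values are operators on $\ell^2$, and $A(0)=I$. For a.e. $z\in\mathbb T$, the number $q(z)$ is finite if and only if $A(z)$ is Fredholm, and in that case*
$$q(z)=\nu-\operatorname{ind}A(z).\tag{5}$$

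**Proof.** Define $J:\ell^2\to E$ by $Ja=\sum a_i\eta_i(0)$. This is an isomorphism onto $K^\perp$, so it is Fredholm of index $-\nu$. The action of $A(z)$ on rows is
$$a\mapsto aA(z)=\Pi(z)Ja,$$
which gives the first assertion.

It also shows that the row action is Fredholm if and only if $\Pi(z)$ is, with index $\operatorname{ind}\Pi(z)-\nu$. By (1) and Lemma 1, this happens if and only if $q(z)<\infty$, and then $\operatorname{ind}\Pi(z)=q(z)$. The action on columns is the transposed operator and has the opposite index. ∎

We can now say which models with an idiosyncratic innovation are factor models.

**Corollary 1.** *Assume (A1), (A2) and $\nu=0$. Then $y$ is a DGFA process with $q$ factors if and only if there is $\gamma>0$ such that, for a.e. $z\in\mathbb T$, the range of $A(z)$ has codimension $q$ and $\|A(z)x\|\ge\gamma\|x\|$ for all $x\in\ell^2$.*

**Proof.** Here $J$ is an isomorphism. By Lemma 1, the conditions of Forni and Lippi say that $\Pi(z)$ is onto, has a $q$-dimensional kernel, and is uniformly bounded below on the complement of that kernel. Transposing $\Pi(z)J$ gives the statement. ∎

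**Remark 1.** In the model of Picci et al. (2022), with coercive output noise, $\eta$ is the output noise and $A(z)=I$. Formula (5) gives $\nu=q$, so the innovation is not idiosyncratic, as they found. In general $A(0)=I$ does not determine the index on $\mathbb T$, because $A(z)$ may fail to be Fredholm inside the disc.

## 5 The Dynamic case: the pure filter

For a DGFA process satisfying (A1) and (A2) we have
$$\ker\pi=H(u).\tag{6}$$
To see this, note that an element of $\ker\pi$ is a limit of combinations whose weights $a_n$ tend to zero. Their $\xi$-parts have norm at most $\sigma\|a_n\|$, so $\ker\pi\subset H(u)$. By Lemma 1, the fibres $\ker\Pi(z)$ of $\ker\pi$ have dimension $q$, as do those of $H(u)$. The two spaces therefore coincide.

The next theorem does not assume that the innovation has finitely many factors.

**Theorem 2.** *Let $y$ be a DGFA process satisfying (A1) and (A2). Then $\nu\ge r$. If $r=q$, then $\nu=q$ and*
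$$\sup_N\lambda_{q+1}([\Lambda]_N)\le\frac{\sigma^2}{\det\Delta},$$
*where $\Delta>0$ is the error covariance in predicting $\omega(0)$ from $H_{-1}$.*

**Proof.** A nonzero $x\in G_0\ominus G_{-1}$ cannot belong to $H_{-1}$, because $G_0\cap H_{-1}=G_{-1}$. Hence its projection $x(0)$ on $E$ is nonzero, and $\Delta>0$. By (6), $\Pi(z)x(z)=0$, so $x(0)\in\ker\Pi(0)$. Lemma 1 gives $\nu\ge r$.

Now let $r=q$, so that $\omega$ generates $H(u)$. Then $y_N=\beta(z)\omega+\xi_N$ for some, possibly two-sided, filter $\beta$. Introduce the comparison process
$$y'_N=\beta(z)\omega+\xi'_N,$$
where $\xi'_N$ is white with covariance $\sigma^2I$ and orthogonal to $\omega$. The spectral density of $(\omega,y'_N)$ is
$$\begin{bmatrix}I&\beta^*\\ \beta&\beta\beta^*+\sigma^2I\end{bmatrix}.$$
It dominates that of $(\omega,y_N)$ and has determinant $\sigma^{2N}$.

Let $\Delta'$ be the error covariance of $\omega(0)$ given the strict past of $(\omega,y'_N)$. Let $\Xi'$ be the error covariance of $y'_N(0)$ given that past and $\omega(0)$. By (P1) and the Schur complement formula,
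$$\det\Delta'\,\det\Xi'=\sigma^{2N}.$$
The strict past of $(\omega,y_N)$ lies in $H_{-1}$, so (P2) gives $\Delta'\ge\Delta$. Also $\Xi'\ge\sigma^2I$, because $\xi'_N(0)$ is orthogonal to $\omega$ and to the strict past of $y'_N$. Thus the eigenvalues of $\Xi'/\sigma^2$ are at least one, and their product is at most $1/\det\Delta$. Consequently $\Xi'\le(\sigma^2/\det\Delta)I$.

Let $\Xi$ be the error covariance of $y_N(0)$ given $H_{-1}$ and $\omega(0)$. By (P2), $\Xi\le\Xi'$. Since $[\Lambda]_N-\Xi$ has rank at most $q$, the stated bound follows, and with it $\nu\le q$. ∎

The condition $r=q$ is much weaker than consistency of the pure filter, and it holds in the usual model classes. Write $b_i=\sum_kb_{ik}z^k$ and consider the following condition.

* **(A3)** The factors are strong and the loadings are uniformly square-summable on average:
$$\liminf_N\frac{\lambda_q(B_N^*B_N)}N>0\ \text{ a.e.},\qquad \sup_N\frac1N\sum_{i\le N}\|b_i\|^2<\infty,$$
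$$\lim_{m\to\infty}\sup_N\frac1N\sum_{i\le N}\sum_{|k|>m}|b_{ik}|^2=0 .$$

This covers strong factors with uniformly geometrically decaying loadings, as in Forni et al. (2017).

**Proposition 1.** *Let $y$ be a DGFA process satisfying (A1) and (A2). If the $b_i$ span a finite-dimensional space, or if (A3) holds, then $r=q$ and hence $\nu=q$.*

The proof is in the Appendix. The first case allows the statically weak factors of Gersing et al. (2023).

Consistency of the pure filter can also be read from the innovation model.

**Corollary 2.** *Let $y$ be a DGFA process satisfying (A1) and (A2). Then $\chi_i(t)\in H_t$ for all $i$ if and only if $\nu=q$ and all coefficient matrices of $A_\infty$ have square-summable columns.*

**Proof.** When $\nu<\infty$, (3) and (4) show that the condition on the columns means $V=0$. By (6), this is equivalent to $K\subset H(u)$.

Suppose that $\chi_i(t)\in H_t$ for all $i$. Then $\chi_i(0)\in G_0$, so $r=q=\nu$. Moreover, $H_{-1}$ lies in the span of $G_{-1}$ and $\xi$, and $\omega(0)$ is orthogonal to both. Thus the components of $\omega(0)$ lie in $E$. By the first part of the proof of Theorem 2 they span $K$, so $K\subset H(u)$.

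Conversely, if $\nu=q$ and $K\subset H(u)$, the $q$-dimensional white noise $v$ generates $H(u)$. Then $\chi_i(0)$ is the projection of $y_i(0)$ on the span of the $v(t)$. The terms with $t>0$ are orthogonal to $y_i(0)$, and the others lie in $H_0$. ∎

**Remark 2.** Assumption (A2) cannot be dropped. Take $y_1(t)=u(t)$ and $y_i(t)=u(t-1)+\xi_i(t)$ for $i\ge2$, with orthonormal white noises. Then $q=r=1$ but $\nu=0$.

## 6 Models with a nonzero index

There are no restrictions on $(q,r,\nu)$ beyond those of Theorem 2.

**Theorem 3.** *There is a DGFA process satisfying (A1) and (A2) with a given triple $(q,r,\nu)$ if and only if*
$$r=q=\nu,\qquad\text{or}\qquad r<q\ \text{ and }\ r\le\nu\le\infty.$$
*The process can be chosen with bounded variances, polynomial loadings and orthonormal white $\xi$.*

**Proof.** Necessity is Theorem 2. For sufficiency, note that the three numbers add when finitely many mutually uncorrelated panels are interlaced. White noise gives $(0,0,0)$, and $y_i=u+\xi_i$ gives $(1,1,1)$. It remains to realize $(1,0,\nu)$ for every $0\le\nu\le\infty$.

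*The model.* Let $T$ be a real operator on $\ell^2$ with $\|T\|\le\frac12$. Suppose that it has a real cyclic vector $g$, meaning that the vectors $p(T)g$, with $p$ a polynomial, are dense. The map $p\mapsto p(T)g$ is then injective.

Let $b_1,b_2,\dots$ be the polynomials obtained by orthonormalizing $1,z,z^2,\dots$ in the norm $\|p(T)g\|$. From now on we use the orthonormal basis $b_i(T)g$ as coordinates. In these coordinates $g$ is finitely supported, and $T$ maps finitely supported vectors to finitely supported vectors. Set
$$y_i(t)=b_i(z)u(t)+\xi_i(t),$$
where $u,\xi_1,\xi_2,\dots$ are orthonormal white noises.

Assumptions (A1) and (A2) are clear. If $\sum_i|b_i(\zeta)|^2$ were finite for some $\zeta\in\mathbb T$, evaluation at $\zeta$ would be bounded in the norm $\|p(T)g\|$. This fails for $p=z^k$ as $k\to\infty$. Hence $q=1$.

*The past.* Represent a variable by the pair $(f,\varphi)$ of its transfer functions from $\xi$ and from $u$. We claim that
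$$H_0=\Big\{(f,\varphi)\in H^2(\ell^2)\oplus H^2:\ \ \varphi(T)g=\sum_{k\ge0}T^kf_k\Big\}.\tag{7}$$
The right side is closed, since $\|T\|\le\frac12$. It contains each $y_i(-k)=(z^k\delta_i,z^kb_i)$ with $k\ge0$.

Conversely, take $(f,\varphi)$ in the right side. Approximate $\varphi$ by a polynomial $\varphi'$, and $(f_k)_{k\ge1}$ by finitely many finitely supported vectors $f'_k$. Then
$$f'_0:=\varphi'(T)g-\sum_{k\ge1}T^kf'_k$$
is finitely supported and close to $f_0$. The combination of outputs with weights $f'$ has a polynomial $u$-part $p$ with $p(T)g=\varphi'(T)g$. Hence $p=\varphi'$, and (7) follows.

*The value of $r$.* By (7), $(0,\varphi)\in H_0$ means $\varphi(T)g=0$. If $\varphi\ne0$, write $\varphi=p\psi$, where $p$ is a nonzero polynomial and $\psi$ has no zeros in $|z|\le\frac12$. Then $\psi(T)$ is invertible and $p(T)g=0$, which is impossible. So $r=0$.

*The value of $\nu$.* Consider the bounded map $H_0\to\mathbb C\oplus\ell^2$ given by
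$$(f,\varphi)\mapsto(\varphi_0,h),\qquad h=\sum_{k\ge1}T^{k-1}(\varphi_kg-f_k).$$
The constraint in (7) reads $f_0=\varphi_0g+Th$. The map is onto, as one sees by taking $\varphi=\varphi_0$ and $f=f_0-zh$. By (7), its kernel is $zH_0=H_{-1}$. It therefore induces an isomorphism of $E$ onto $\mathbb C\oplus\ell^2$.

Since $\pi(f,\varphi)=f$, the operator $\Pi(0)$ becomes $(\varphi_0,h)\mapsto\varphi_0g+Th$. By Lemma 1,
$$\nu=1+\operatorname{ind}T\ \text{ if }T\text{ is Fredholm},\qquad \nu=\infty\ \text{ otherwise}.$$

*The choice of $T$.* Let $S$ be the unilateral shift.

- $T=S/2$ gives $\nu=0$.
- A diagonal $T$ with distinct entries in $[\frac14,\frac12]$ gives $\nu=1$.
- $T=(S^*)^m/2$ gives $\nu=1+m$.
- $T=\operatorname{diag}\{2^{-i}\}$ gives $\nu=\infty$.

Only the third operator is not obviously cyclic. Following Rolewicz (1969), take a dense sequence $p_j$ of real finitely supported vectors and set $g=\sum_j\varepsilon_jS^{mk_j}p_j$. If $k_j$ increases and $\varepsilon_j$ decreases fast enough, then $\varepsilon_j^{-1}(S^*)^{mk_j}g-p_j\to0$, so $g$ is cyclic.

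*Bounded variances.* Replace $y_i$ by $n_i\ge\|b_i\|^2$ series with loading $b_i/\sqrt{n_i}$, each with its own unit white noise. An orthogonal transformation within each block turns the new panel into the old one together with uncorrelated white noises. The triple is unchanged. ∎

Thus the innovation of a one-factor model can have any number of factors. Even the equality $\nu=q$ does not guarantee that the pure filter recovers anything.

## 7 The truncated models

Since $\Lambda_N\ge[\Lambda]_N$, at least $\nu$ eigenvalues of $\Lambda_N$ diverge. There may be more.

**Example 1.** Let $y_i(t)=u(t-k_i)+\xi_i(t)$, with orthonormal white noises and lags $k_i\in\{0,\dots,m-1\}$. Let $n_k$ be the number of series with lag $k$ among the first $N$. Before time $t$, the shock $u(t-k)$ has been observed $n_0+\dots+n_{k-1}$ times. The eigenvalues of $\Lambda_N$ other than one are therefore
$$\frac{1+n_0+\dots+n_k}{1+n_0+\dots+n_{k-1}},\qquad k=0,\dots,m-1 .$$
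For any positive $\alpha_k$ with $\sum\alpha_k=1$, the lags can be arranged so that these eigenvalues are of order $N^{\alpha_k}$. A vanishing fraction of leading series thus splits one strong factor into $m$ weak ones.

In this example the total strength is conserved. This is a general law.

**Theorem 4.** *Let $y$ be a DGFA process satisfying (A2), whose loadings are causal ($b_i\in H^2$) and satisfy (A3). There are an integer $m\ge q$ and a constant $C$ such that, for all large $N$,*
$$\lambda_{m+1}(\Lambda_N)\le C,\qquad C^{-1}N^q\le\prod_{j=1}^m\lambda_j(\Lambda_N)\le CN^q .$$
*If also $\liminf_N\lambda_q(B_N(0)^*B_N(0))/N>0$, one can take $m=q$.*

**Proof.** We have $\frac12(cI+B_NB_N^*)\le\Phi_N\le\sigma^2I+B_NB_N^*$. By (P2), replacing $\Phi_N$ by $I+B_NB_N^*$ changes each eigenvalue of $\Lambda_N$ by a bounded factor. So we may take $\xi$ to be orthonormal white noise.

For any finite panel with such noise and causal loadings $B$, the innovation covariance $\tilde\Lambda$ satisfies
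$$\tilde\Lambda\ge I+B(0)B(0)^*,\qquad \det\tilde\Lambda=\exp\int\log\det(I+B^*B)\le(1+\|B\|^2)^q .$$
Here $\|B\|^2=\int\operatorname{tr}B^*B$, and we used (P1) and Jensen's inequality. Hence
$$\prod_{j>q}\lambda_j(\tilde\Lambda)\le\frac{(1+\|B\|^2)^q}{\det B(0)^*B(0)} .\tag{8}$$
Since $\|B_N\|^2=O(N)$ and all eigenvalues are at least one, this proves the last assertion. The general case is reduced to (8) by discarding boundedly many directions.

By Lemma 2 in the Appendix, there is $\kappa>0$ such that, for all large $N$, we have $\det(B_N(z_0)^*B_N(z_0)/N)\ge\kappa^2$ at some point $z_0$ with $|z_0|\le\frac12$. Put
$$U=(B_N(z_0)^*B_N(z_0))^{-1/2}B_N(z_0)^*,\qquad F=UB_N/\sqrt N .$$
The rows of $U$ are orthonormal, the $q\times q$ functions $F$ are bounded in $H^2$, and $|\det F(z_0)|\ge\kappa$. By the theorems of Montel and Hurwitz, $\det F$ has at most $d$ zeros in $|z|\le\frac34$, where $d$ does not depend on $N$.

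Remove these zeros by writing $F=\tilde F\Theta$, where $\Theta$ is a rational inner matrix of degree at most $d$. The functions $\tilde F$ have the same $H^2$ norms as the functions $F$. They satisfy $|\det\tilde F(z_0)|\ge\kappa$, and their determinants do not vanish in $|z|\le\frac34$. The same two theorems give $|\det\tilde F(0)|\ge\kappa'$, with $\kappa'>0$ independent of $N$.

The rows $a\in\mathbb C^N$ such that $aB_N\Theta^{-1}\in H^2$ form a subspace of codimension at most $d$, which contains the rows of $U$. Let the rows of $P$ be an orthonormal basis of this subspace. The panel $Py_N$ has orthonormal white noise, and its loadings $\tilde B=PB_N\Theta^{-1}$ on the white noise $\Theta(z)u$ are causal. Since $UP^*\tilde B(0)=\sqrt N\tilde F(0)$,
$$\det\tilde B(0)^*\tilde B(0)\ge\kappa'^2N^q .$$
So the product in (8) is bounded for the innovation covariance $\tilde\Lambda$ of $Py_N$.

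Now $P\Lambda_NP^*\le\tilde\Lambda$, and interlacing gives $\lambda_{j+d}(\Lambda_N)\le\lambda_j(\tilde\Lambda)$. With $m=q+d$, the product $\prod_{j>m}\lambda_j(\Lambda_N)$ therefore lies between one and a constant. Finally $\det\Lambda_N=O(N^q)$, and
$$\det\Lambda_N\ge N^q\exp\int\log|\det\tilde F|^2\ge\kappa'^2N^q. \qquad ∎$$

## 8 Examples: factors created by a network

Suppose that the outputs belong to agents located at the vertices of a connected, locally finite graph. A *network model* is a stationary process satisfying (A1) and
$$y(t)=F_1y(t-1)+\dots+F_py(t-p)+e(t),\tag{9}$$
where:

- $e$ is the innovation of $y$, with $\nu<\infty$ and $\Lambda\ge c_0I$ for some $c_0>0$;
- each $F_k$ is bounded on $\ell^2$, and its $(i,j)$ entry vanishes unless $i$ and $j$ are equal or adjacent.

Let $\Psi(z)$ be the formal power series inverse of $I-\sum F_kz^k$. Its coefficients have finitely supported rows. Iterating (9) and using (A1) gives $y=\Psi(z)e$, so the rows $\Psi_i$ belong to $H^2(\ell^2)$, with $c_0\|\Psi_i\|^2\le\mathbb E\,y_i^2$.

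A combination of outputs with weights $a$ has variance at least $c_0\|a\Psi\|^2$, and $a=a\Psi\,(I-\sum F_kz^k)$. Hence (A2) holds. By (9), $A_\infty=I-\sum F_kz^k$, which is bounded. So (3) and (4) give
$$A(z)=I-\sum_kF_kz^k .$$

Let $\rho(i)$ be the graph distance from agent $i$ to agent $1$, and let $s(n)=\sum_{\rho(i)\le n}\mathbb E\,y_i^2$. For bounded variances, $s(n)$ is comparable to the number of agents within distance $n$.

**Theorem 5.**

*(i) If a network model satisfies $\liminf_n n^{-1}\log s(n)=0$, then $q(z)\in\{\nu,\infty\}$ a.e. In particular, if it is a DGFA process, then $q=\nu$.*

*(ii) For every $q\ge1$ and $\varepsilon>0$ there is a network model with $p=1$, bounded degrees, bounded variances and $s(n)=O(e^{\varepsilon n})$, which is a DGFA process with $q$ factors and satisfies*
$$\Lambda_N=I,\qquad \lambda_q(\Phi_N(z))\ge\lfloor N/q\rfloor\qquad\text{for all }N\ge q,\ z\in\mathbb T .$$

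**Proof.** (i) Choose an increasing sequence $n_j$ with $\log s(n_j)=o(n_j)$. The function
$$\sum_j\frac1{j^2s(n_j)}\sum_{\rho(i)\le n_j}\|\Psi_i(z)\|^2$$
is integrable. So, for a.e. $z\in\mathbb T$,
$$\sum_{\rho(i)\le n_j}\|\Psi_i(z)\|^2\le e^{o(n_j)},\qquad \Psi(z)A(z)=A(z)\Psi(z)=I .\tag{10}$$
Fix such a $z$ and suppose that $A=A(z)$ is Fredholm. It is injective on $\ell^2$ by (10), hence bounded below by some $\gamma>0$. We show that it is onto.

Given $x\in\ell^2$, the sequence $w=\Psi(z)x$ solves $Aw=x$. Let $w^{(n)}$ be its restriction to $\{\rho\le n\}$, and put $m_n=\|w^{(n)}\|^2$. The vector $Aw^{(n)}$ agrees with $x$ on $\{\rho\le n-1\}$. Elsewhere it depends only on the entries of $w$ with $\rho\in\{n-1,n\}$. Therefore
$$\gamma^2m_n\le\|x\|^2+\|A\|^2(m_n-m_{n-2}).$$
If $m_n\to\infty$, then $m_{n-2}\le\big(1-\gamma^2/(2\|A\|^2)\big)m_n$ for all large $n$. So $m_n$ grows exponentially, contrary to (10). Thus $w\in\ell^2$, the operator $A$ is invertible, and Theorem 1 gives $q(z)=\nu$.

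(ii) It suffices to treat $q=1$. For general $q$, interlace $q$ uncorrelated copies and join their roots by edges of zero weight.

By the existence of expander graphs (Hoory et al., 2006), there is a constant $D$ with the following property. For every power of two $n$, there is a doubly stochastic $n\times n$ matrix $M_n$ which has at most $D$ nonzero entries in each row and column, and has norm at most $\frac12$ on vectors of zero sum.

Fix an integer $L$ with $(\log2)/L<\varepsilon$. Arrange the agents in layers $k=0,1,\dots$ of sizes $n_k=2^{\lfloor k/L\rfloor}$, and number them layer by layer. Let $e$ be orthonormal white noise, and set
$$y^{(0)}(t)=e^{(0)}(t),\qquad y^{(k)}(t)=P_k\,y^{(k-1)}(t-1)+e^{(k)}(t).$$
Here $P_k=M_{n_{k-1}}$ if $n_k=n_{k-1}$, and otherwise $P_k$ consists of two stacked copies of $M_{n_{k-1}}$. Each agent thus averages at most $D$ agents of the previous layer and adds its own shock.

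The first $N$ outputs and the first $N$ shocks generate the same past. Hence (A1) holds and $\Lambda_N=I$.

The coefficient operator $F_1$ splits into two orthogonal parts.

- On vectors with zero sum in every layer, its norm is at most $1/\sqrt2$. There $I-zF_1$ is invertible, uniformly for $z\in\mathbb T$.
- On vectors constant on layers, it is the unilateral shift with weights $\sqrt{n_k/n_{k-1}}$. Its $L$-th power is $\sqrt2$ times an isometry, so $I-z^LF_1^L$ is bounded below by $\sqrt2-1$. Its factor $I-zF_1$ is therefore uniformly bounded below. The kernel of the adjoint is spanned by the square-summable sequence $z^kn_k^{-1/2}$.

Thus $\operatorname{ind}A(z)=-1$, and by Corollary 1 the process is a DGFA process with one factor. The response of an agent in layer $k$ to the shock of the root is $z^k$, so $\lambda_1(\Phi_N(z))\ge N$.

Finally, the same splitting bounds the variance of an agent $i$ in layer $k$:
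$$\sum_{j=0}^k\|(F_1^\top)^j\delta_i\|^2\le\sum_{j=0}^k\Big(\frac1{n_{k-j}}+2^{-j}\Big)\le2L+2 .$$
Since $\rho=k$ on layer $k$, we get $s(n)=O(2^{n/L})$. ∎

For $L=1$, every agent has variance at most $4$, and Lemma 1 gives
$$\Lambda_N=I,\qquad \lambda_1(\Phi_N)\ge N,\qquad \lambda_2(\Phi_N)\le(1-1/\sqrt2)^{-2}<12 .$$
Dynamic principal components show one strong factor, while the prediction errors are exactly uncorrelated. Up to normalization, the factor at time $t$ is the limit, as $k\to\infty$, of the average of layer $k$ at time $t+k$.

**Remark 3.** The phenomenon is robust. The index is unchanged by perturbations of small norm and by changes in finitely many equations. So the number of factors persists whenever the modified equations still define a network model with $\nu=0$. On the other hand, part (i) applies to agents on a lattice $\mathbb Z^d$ with finite-range interactions and bounded variances. If such a system is a DGFA process, it has exactly as many factors as its innovation.

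## 9 Conclusion

For a coercive, purely nondeterministic panel, the number of dynamic factors and the number of factors of the innovation, when both are finite, differ by the index of the autoregressive symbol. The index vanishes when the pure filter recovers $q$ common signals, and on networks of subexponential growth with bounded variances. In general it does not vanish, and a model with uncorrelated prediction errors can be a factor model. We have not characterized which graphs of exponential growth admit such models, nor studied estimation of the index from finite samples.

## Appendix: averages of contemporaneous outputs

**Lemma 2.** *Let $y$ be a DGFA process satisfying (A3). Then the shifts of $G_0$ span $H(u)$. If the loadings are also causal, then*
$$\liminf_N\ \max_{|z|\le1/2}\det\big(B_N(z)^*B_N(z)/N\big)>0 .$$

**Proof.** On rows with entries in $L^2$, define the operator
$$\Gamma_N\varphi=\frac1N\sum_{i\le N}\langle\varphi,b_i\rangle b_i .$$
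By (A3), these positive operators have bounded traces, and their traces outside a suitable finite-dimensional subspace are uniformly small. So every subsequence has a further subsequence converging in trace norm. Let $\Gamma$ be any such limit.

The weights $\langle\varphi,b_i\rangle/N$, $i\le N$, have squared norm $O(1/N)$. Applied to $y_N(0)$, they give variables converging along the subsequence to $(\Gamma\varphi)(z)u(0)$. This limit therefore lies in $G_0$.

Let $X$ be the projection onto the orthogonal complement of all shifts of the range of $\Gamma$. It is multiplication by a projection-valued function $X(z)$. Along the subsequence, Fatou's lemma gives
$$0=\operatorname{tr}\Gamma X=\lim\frac1N\int\operatorname{tr}(XB_N^*B_N)\ge\int\operatorname{tr}X(z)\,\liminf_N\frac{\lambda_q(B_N^*B_N)}N .$$
Hence $X=0$, which proves the first assertion.

Now let the loadings be causal, and let $\varphi_j$ be the eigenfunctions of $\Gamma$ with eigenvalues $\mu_j>0$. They lie in $H^2$ and span $\mathbb C^q$ at a.e. point of $\mathbb T$. So some $q$ of them have a determinant which is not identically zero, and which is therefore nonzero at some $z_0$ with $|z_0|\le\frac12$. Evaluation at $z_0$ is bounded on $H^2$, so along the subsequence
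$$B_N(z_0)^*B_N(z_0)/N\to\sum_j\mu_j\varphi_j(z_0)^*\varphi_j(z_0)>0 .$$
Since the initial subsequence was arbitrary, the second assertion follows. ∎

**Proof of Proposition 1.** Under (A3), this is Lemma 2.

In the finite-dimensional case, write $B(z)=CF(z)$, where $C$ is constant and has finitely many columns. After a change of basis, $B=C_1F_1+C_2F_2$, where the columns of $C_1$ are in $\ell^2$ and no nontrivial combination of the columns of $C_2$ is. By monotonicity and compactness, the smallest eigenvalue of $C_{2,N}^*C_{2,N}$ diverges.

The weights $(C_{2,N}^*C_{2,N})^{-1}C_{2,N}^*$ therefore tend to zero in norm. Applied to $y_N(0)$, they give $F_2(z)u(0)$ in the limit, so the components of this vector lie in $G_0$.

If $F_2(z)x=0$, then $B(z)x\in\ell^2$. For a.e. $z$, Definition 1 excludes this when $x\ne0$. Hence $F_2$ has rank $q$ a.e., and $r=q$. ∎
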